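# How Much Can Slight Corruption Help? Wasserstein Limits for Affine and Unrestricted Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional diffusion models are trained on data whose conditions are sometimes wrong. Chen et al. (NeurIPS 2024) observed that slight corruption improves generation, and derived a small gain in squared 2-Wasserstein error for a Gaussian mixture. This paper asks how large the gain can be. We study unguided sampling from an exact minimizer of the training loss, over either affine or unrestricted denoisers. The answer depends on whether the corruption is *fixed* in the data or *resampled* during training.

In the isotropic Gaussian mixture, fixed class-dependent label noise never lowers the expected error at a given sample size. This holds for both denoisers, in every dimension and at every noise rate. For arbitrary data with finite variance and the unrestricted denoiser, fixed noise acting independently on the examples lowers the error by a factor of at most 2, which is sharp. Resampled class-dependent noise of level $\eta$ lowers it by a factor of at most $8/(1-\eta)^2$, for either denoiser, so it cannot improve the convergence rate. For the affine denoiser on isotropic Gaussian mixtures we give the exact optimum. As $\eta\to0$, the largest improvement factor there lies between 2.5 and 3.

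## 1 Introduction

Diffusion models (DMs) are usually pre-trained on large collections of images paired with labels or captions, and some pairs are mismatched. Chen et al. [1] found that this can be useful. Flipping a few percent of the labels improved their models, and so did adding noise to the condition embeddings, a method they call condition embedding perturbation (CEP).

Their explanation uses a Gaussian mixture in dimension $d$, with $n$ images in a class and an affine denoiser. Their Theorem 2 states that embedding noise of size $\gamma=O(n^{-1/2})$ lowers the expected squared 2-Wasserstein error by $\Omega(\gamma^2d/n)$. The guaranteed gain is thus of order $d/n^2$ at best, while the clean error is at least $d$ when $d\ge4n$.

Two questions remain. First, could a better corruption remove most of the error, or improve the convergence rate? Second, the theory averages the loss over fresh noise, whereas a corrupted dataset keeps the same wrong labels throughout training. Does the benefit extend to that case?

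We answer both questions for unguided, exactly trained models. Our findings are as follows.

- **Fixed corruption never helps in the Gaussian mixture of [1].** At a given sample size, no class-dependent label noise lowers the expected error of the affine or the unrestricted denoiser (Theorem 1).
- **For other data, fixed corruption can halve the error and do no better.** This is for the unrestricted denoiser, and covers independent instance-dependent noise at any rate (Theorem 2).
- **Resampled class-dependent corruption gains at most a constant factor.** The bound $8/(1-\eta)^2$ holds for both denoisers and all data with finite variance (Theorem 3). For the affine denoiser on isotropic Gaussian mixtures, we find the exact optimum. On suitable mixtures, arbitrarily slight corruption removes more than 60% of a class's error (Theorem 4).
- **In the affine model of [1], embedding noise gains at most $6d/n$**, and this order is attained (Proposition 5). The calculation also corrects a covariance formula in [1].

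## 2 Preliminary

**Denoisers and Errors.** Fix a class $k$ with law $P$ on $\mathbb R^d$, mean $\mu$ and covariance $\Sigma$. All laws have finite second moments. Let $\nu$ be the weighted empirical measure on which the denoiser for label $k$ is trained. As in [1], the loss is minimized exactly, and sampling is exact, unguided and run over an infinite horizon.

The *unrestricted* denoiser generates $\nu$ itself [2]. The *affine* denoiser generates $G(\nu)$, the Gaussian with the mean and covariance of $\nu$ [1, Lemmas 1 and 3]. Their errors are
$$L_{\rm un}(\nu)=W_2^2(P,\nu),\qquad L_{\rm aff}(\nu)=W_2^2(G(P),G(\nu)).$$
For Gaussian $P$, the second is the error studied in [1]. In general it is the squared Fréchet distance used in FID. By [3],
$$L_{\rm aff}(\nu)=\int|x-\mu|^2d\nu+\operatorname{tr}\Sigma-2\operatorname{tr}\big(\Sigma^{1/2}\operatorname{Cov}(\nu)\Sigma^{1/2}\big)^{1/2}.\tag{1}$$
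Both errors are convex in $\nu$. For $L_{\rm aff}$, this is because $\operatorname{Cov}$ is matrix-concave and $\operatorname{tr}(\cdot)^{1/2}$ is increasing and concave.

Let $\hat P$ be the empirical measure of $n$ independent draws from $P$, with mean $\hat\mu$ and covariance $\hat\Sigma$. For either denoiser, the *clean risk* is $R_0=\mathbb EL(\hat P)$.

**Fixed Corruption.** The examples are i.i.d., and each is relabeled once, independently of the others. Given that $n$ images carry label $k$, they are i.i.d. from some law $P'$. With $\hat P'$ their empirical measure, put
$$R_{\rm fix}(P')=\mathbb EL(\hat P').$$
We compare this with $R_0$ at the same $n$. If the noise preserves label frequencies, $n$ has the same distribution with and without corruption.

The noise is *class-dependent* if the relabeling probabilities depend only on the true class. It is *instance-dependent* if they may also depend on the image.

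**Resampled Corruption.** Here the class sizes are given, and class-dependent noise is drawn afresh at every training step. Averaging the loss over this noise gives the training measure $(1-\eta)\hat P+\eta\hat Q$. The measure $\hat Q$ is a weighted empirical measure of the other classes, independent of $\hat P$. The *level* $\eta$ is their share of the weight. For symmetric flips and equal class sizes, it is the flip probability. Put
$$R_{\rm res}=\mathbb EL\big((1-\eta)\hat P+\eta\hat Q\big).$$

For the unrestricted denoiser, this also describes CEP with fixed embeddings $c_j$ and a continuous positive noise density $q$. At $c_k$, an image of class $j$ receives weight proportional to $q(c_k-c_j)$.

## 3 Understanding Corruption Fixed in the Data

### 3.1 Gaussian Mixtures: Clean vs. Corrupted Labels

Suppose the classes are $\mathcal N(\mu_j,\Sigma)$ with $\Sigma\succ0$. Class-dependent noise gives $P'=P*\rho$, where $\rho$ is a distribution on the shifts $\mu_j-\mu$.

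**Theorem 1.** *Let $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, let $\rho$ be finitely supported, and let $n,d\ge1$.*

*(a) For the affine denoiser,*
$$R_{\rm fix}(P*\rho)\ \ge\ R_0+\frac1{2n}\int|v|^2\,d\rho(v).$$

*(b) For the unrestricted denoiser and $\Sigma=I$, we have $R_{\rm fix}(P*\rho)\ge R_0$.*

Appendices A.1 and A.2 contain the proofs. With the data and denoiser of [1], moving images from a different class into label $k$ strictly increases the risk, however small the rate. This model therefore cannot account for a Wasserstein gain from class-dependent corruption of the dataset itself.

### 3.2 General Data: A Sharp Factor of Two

**Theorem 2.** *Consider the unrestricted denoiser.*

*(a) For all $P,P',n,d$, we have $R_{\rm fix}(P')\ge R_0/2$.*

*(b) For every $\eta\in(0,1)$ and $d>n$, there are a law $P$ and an instance-dependent relabeling of an $\eta$ fraction of it such that $R_0\ge2(1-n/d)R_{\rm fix}(P')>0$.*

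*(c) Let $P=\frac12(\delta_{-1}+\delta_1)$ and $P'=(1-\eta)P+\eta\delta_0$. Take $\eta=q/\sqrt n$, where $q$ is the upper quartile of $\mathcal N(0,1)$. Then $R_{\rm fix}(P')/R_0\to e^{-q^2/2}<0.8$ as $n\to\infty$.*

See Appendix A.2 for the proof. Part (a) places no restriction on $P'$, so it also covers filtering or editing the examples one at a time. Part (b) shows that the factor 2 is sharp for arbitrarily slight corruption. By part (c), Theorem 1(b) does not extend to all class distributions: a bimodal class can gain 20% from class-dependent noise of vanishing rate.

## 4 Theoretical Analysis of Resampled Corruption

### 4.1 A Limit for Every Data Distribution

Resampling can give a class access to arbitrarily many additional images. The gain is still bounded.

**Theorem 3.** *Let $\hat Q$ be any random probability measure independent of $\hat P$, with $\mathbb E\int|x|^2d\hat Q<\infty$. For either denoiser, all $P,n,d$ and all $\eta\in[0,1)$,*
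$$R_{\rm res}\ \ge\ \frac{(1-\eta)^2}{4(2-\eta)}\,R_0\ \ge\ \frac{(1-\eta)^2}{8}\,R_0 .$$

The proof, in Appendix A.3, allows $\hat Q$ to be designed with full knowledge of $P$. Hence no resampled corruption with level bounded away from 1 improves the order of the risk in $n$ or $d$.

The bound also holds for fixed class-dependent noise, where $P'=(1-\eta)P+\eta Q$. To see this, obtain the corrupted sample by replacing each clean image, with probability $\eta$, by a draw from $Q$. Given the clean sample, $\hat P'$ has mean $(1-\eta)\hat P+\eta Q$, and Jensen's inequality applies.

### 4.2 The Exact Optimum for Gaussian Mixtures

Now take the affine denoiser and classes $\mathcal N(\mu_j,I)$, translated so that $\mu=0$. Let $R^*(\eta)$ be the infimum of $R_{\rm res}$ over the number, means and sizes of the other classes, and over all class-dependent noise of level $\eta$. Define
$$\Psi_\eta(\tau)=(2-\eta+\tau)d-2\,\mathbb E\operatorname{tr}\Big((1-\eta)\hat\Sigma+\eta(1-\eta)\hat\mu\hat\mu^{\top}+\tau I\Big)^{1/2}.$$

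**Theorem 4.** *In this setting, let $0<\eta<1$.*

*(a) $R^*(\eta)=\inf_{\tau\ge\eta}\Psi_\eta(\tau)$. Symmetric flips among classes of equal size approach this value.*

*(b) For all $n,d$, we have $R^*(\eta)\ge(\frac13-\frac32\eta)R_0$.*

*(c) There are absolute constants $n_0,\eta_0>0$ such that $R^*(\eta)\le0.39\,R_0$ whenever $d=4n$, $n\ge n_0$ and $\eta\le\eta_0$.*

*(d) Take $d\ge2$ classes of size $n$, with means $\Delta e_1,\dots,\Delta e_d$ before translation, where $\Delta^2=(d-1)/(4\eta)$. Under symmetric flips, every class has*
$$R_{\rm res}\le\tfrac32(d+1),\qquad\text{while}\qquad R_0\ge2d-2\sqrt{nd}.$$

Appendix A.4 gives the proof. A small weight on many distant classes adds a ridge $\tau I$ to the covariance, which fills directions that the $n$ clean images miss. The distances in these examples grow as $\eta^{-1/2}$.

Part (c) gives a gain of order $d$, compared with $d/n^2$ in [1]. In part (d), all classes simultaneously gain nearly 25% or more when $d\gg n$. On the same mixtures, by Theorem 1, flipping the labels once and keeping them increases the risk.

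## 5 The Limit of Conditional Embedding Perturbation

Finally, consider the mechanism analyzed in [1]. The denoiser for class $k$ is $W_tx_t+V_t(c+\gamma\xi)$, with $c$ one-hot and $\xi$ fresh standard Gaussian noise. Sampling uses the clean embedding $c$. Let $R_\gamma$ be the expected squared 2-Wasserstein error.

**Proposition 5.** *Let $P=\mathcal N(\mu,I)$ and $\kappa=\gamma^2/(1+\gamma^2)$.*

*(a) The generated law is $\mathcal N\big((1-\kappa)\hat\mu,\ \hat\Sigma+\kappa\hat\mu\hat\mu^\top\big)$.*

*(b) Always $R_0-R_\gamma\le6d/n$. For $\mu=0$ and $\gamma=1$, we have $R_0-R_\gamma\ge d/(4n)$.*

*(c) If $n\ge2d+4$, the expected gain in entropy is at most $\gamma^2(|\mu|^2+\frac12)$.*

This is proved in Appendix A.5. Lemmas 2 and 4 of [1] have $|\hat\mu|^2I$ in place of the rank-one matrix $\hat\mu\hat\mu^\top$. After this correction, the entropy gain $\Theta(\gamma^2d)$ stated in their Theorem 1 for bounded $|\mu|$ does not hold, by part (c).

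## 6 Related Work

**Diffusion Models with Corrupted Conditions.** The closest work is [1], which supplies the model and the question. Maduabuchi et al. [4] extend embedding perturbation to video, with entropy and Wasserstein bounds for low-rank noise. Na et al. [5] correct the training objective for label noise. We know of no earlier ceiling on the Wasserstein benefit of condition corruption.

**Learning with Noise and Shrinkage.** Fresh input noise is a classical form of regularization [6]. Pooling and shrinking covariances are also classical [7, 8], and have been studied under Fréchet loss [9, 10]. The examples in Theorem 4 use this mechanism. The theorem determines how much of it label noise can deliver. Convergence rates of empirical measures [11, 12] describe $R_0$, whereas our bounds compare two risks for the same $P$ and $n$.

**Sources of the Techniques.** Doubling a risk by drawing from a posterior goes back to Cover and Hart [13], and appears for squared distortion in Blau and Michaeli [14]. We apply it to a whole sample while keeping the sample independent. Lemma 1 uses a matrix Bessel identity of the kind studied by Herz [15], a case of Cayley's identity [16], and Ginibre's positivity argument [17]. We prove the cases that we need.

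## 7 Conclusion and Limitation

For the two denoisers studied here, slight class-dependent corruption improves the expected Wasserstein error by at most a constant factor. In the affine Gaussian model, resampled label noise can achieve a substantial factor, while fixed label noise gives no improvement.

There are three limitations. First, we assume exact training and unguided sampling. The results therefore do not contradict the experiments of [1], where optimization, network bias and guidance may all matter. Second, Theorem 3 does not cover resampled noise that depends on the image. Third, we do not claim that the constants 8 and 3 in Theorems 3 and 4(b) are optimal.

## Appendix A: Derivations and Proofs

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_*$ for the nuclear norm. A *contraction* is a matrix of operator norm at most 1.

We use two facts from [18, Theorem 2.12]. An optimal quadratic coupling is supported on the subdifferential of a closed convex function. If the first marginal has a density, the coupling is given by the gradient of that function. Random couplings and potentials are chosen measurably. They arise below only from finitely supported or Gaussian random measures.

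### A.1 Fixed Corruption: The Affine Denoiser

Let $O$ be Haar distributed on the orthogonal group $\mathrm O(m)$. Write $\mathbb E_A$ for expectation under the density proportional to $e^{\langle A,O\rangle}$.

**Lemma 1.** *Let $D=\operatorname{diag}(D_1,\dots,D_r,0,\dots,0)$ with $D_1,\dots,D_r>0$. Then $\mathbb E_DO=\operatorname{diag}(u_1,\dots,u_r,0,\dots,0)$, where $u_i\ge0$ and*
$$\sum_{i\le r}\frac{u_i}{D_i}\le\frac rm .$$

*Proof.* Conjugation by diagonal sign matrices shows that $\mathbb E_DO$ is diagonal. The function $F(D)=\mathbb Ee^{\langle D,O\rangle}$ is even and convex in each diagonal entry, and $u_i=\partial_iF/F$. This gives the signs and the zeros.

**Step 1: an identity.** Put $\Phi(A)=\mathbb E[\det O\,e^{\langle A,O\rangle}]$. Let $B$ be the upper-left $m\times m$ block of a Haar matrix in $\mathrm O(m+2)$. We claim that, for a constant $c_m>0$,
$$\Phi(A)=c_m\det A\cdot\mathbb Ee^{\langle A,B\rangle}.\tag{2}$$

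Let $Z$ and $Z'$ be standard Gaussian matrices of sizes $m\times m$ and $(m+2)\times m$. For $\Theta\succeq0$ and $S=(I+\Theta)^{-1}$, completing the square gives
$$\mathbb E\big[\det Z\,e^{\operatorname{tr}Z-\frac12\langle\Theta,Z^\top Z\rangle}\big]=(\det S)^{\frac m2+1}e^{\frac12\operatorname{tr}S}=\mathbb E\big[e^{\sum_{i\le m}Z'_{ii}-\frac12\langle\Theta,Z'^\top Z'\rangle}\big].$$
In the first equality, the tilted matrix has independent rows and mean $S$, so its expected determinant is $\det S$.

Write each Gram matrix as $T^2$. The Wishart densities with $m+2$ and $m$ degrees of freedom have ratio $c_m(\det T)^2$. By uniqueness of Laplace transforms and continuity,
$$\det T\cdot\Phi(T)=c_m(\det T)^2\,\mathbb Ee^{\langle T,B\rangle}\qquad(T\succ0).$$
Polar decomposition and continuity give (2) for all $A$.

**Step 2: the case $r=m$.** Let $g(A)=1/\det A$ and $(a_{ij})=A^{-1}$. Then
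$$\partial_{ij}g=-a_{ji}\,g,\qquad\partial_{ij}\partial_{kl}g=(a_{ji}a_{lk}+a_{jk}a_{li})\,g .$$
The second expression is symmetric in $j,l$. Hence all $2\times2$ minors of the matrix of derivatives $\partial$ annihilate $g$, and so do all larger minors. The cofactor matrix of $O$ is $(\det O)O$. Therefore
$$\det(\partial)\big(g\,e^{\langle A,O\rangle}\big)=e^{\langle A,O\rangle}\det(O+\partial)g=e^{\langle A,O\rangle}\,g\det O\,\big(1-\operatorname{tr}(A^{-1}O)\big).$$

Divide (2) by $\det A$, apply $\det(\partial)$, and multiply by $\det A$. This yields
$$\mathbb E\big[(1-\operatorname{tr}(A^{-1}O))e^{\langle A,O\rangle}\big]=c_m\det A\cdot\mathbb E\big[\det B\,e^{\langle A,B\rangle}\big].$$
The matrix $B$ has the same law as $OB$ for an independent $O$. So the right side equals $c_m\mathbb E[\det(AB^\top)\Phi(AB^\top)]$, which is nonnegative by (2). Taking $A=D$ gives $\sum_iu_i/D_i\le1$.

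**Step 3: the case $r<m$.** Apply Step 2 and let the last $m-r$ diagonal entries decrease to zero. For $j>r$, the ratio $\partial_jF/(D_jF)$ tends to $\partial_j^2F/F=\mathbb E_DO_{jj}^2$. Thus
$$\sum_{i\le r}\frac{u_i}{D_i}\le1-\sum_{j>r}\mathbb E_DO_{jj}^2 .$$
It remains to show that $\mathbb E_DO_{jj}^2\ge1/m$. Write $O=O_1^\top O_2$ with independent Haar factors, and put $H(O)=Oe_je_j^\top O^\top-I/m$. Then
$$O_{jj}^2-\tfrac1m=\langle H(O_1),H(O_2)\rangle,\qquad\langle D,O\rangle=\langle O_1D^{1/2},O_2D^{1/2}\rangle .$$
Expanding the exponential gives
$$\mathbb E\big[(O_{jj}^2-\tfrac1m)e^{\langle D,O\rangle}\big]=\sum_{\ell\ge0}\frac1{\ell!}\Big\|\mathbb E\big[H(O)\otimes(OD^{1/2})^{\otimes\ell}\big]\Big\|^2\ge0.\qquad\square$$

**Lemma 2.** *Let $Z$ be an $m\times d$ standard Gaussian matrix and $\Sigma\succ0$. For every $M\in\mathbb R^{m\times d}$,*
$$\mathbb E\|(Z+M)\Sigma\|_*\le\mathbb E\|Z\Sigma\|_*+\frac{\operatorname{tr}(M\Sigma M^\top)}{2\sqrt m}.$$

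*Proof.* Fix $c>1/\sqrt m$. The function
$$M\mapsto\mathbb E\|(Z+M)\Sigma\|_*-\tfrac c2\operatorname{tr}(M\Sigma M^\top)$$
attains its maximum, because its first term is Lipschitz. It suffices to show that its only possible critical point is $0$, and then let $c\downarrow1/\sqrt m$.

Let $U(X)$ be the polar factor of $X\Sigma$. It is a contraction, and $U(OX)=OU(X)$. At a full-rank matrix, the gradient of the nuclear norm is the polar factor. A critical point therefore satisfies
$$\mathbb EU(Z+M)=cM.$$

Suppose that $M$ has rank $r\ge1$. After a left rotation, $M=\binom N0J^\top$, where $N$ is an invertible $r\times r$ matrix and $J\in\mathbb R^{d\times r}$ has orthonormal columns. Define
$$Y=(Z+M)J,\qquad V(y)=\mathbb E\big[U\big(yJ^\top+Z(I-JJ^\top)\big)\big]J .$$
Then $V(y)$ is a contraction and $V(Oy)=OV(y)$. Since $Y$ is independent of $Z(I-JJ^\top)$,
$$\mathbb EY=\tbinom N0,\qquad\mathbb EV(Y)=c\tbinom N0 .\tag{3}$$

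A standard Gaussian $m\times r$ matrix can be written as $O\binom T0$, with $T\succ0$ and $O$ Haar and independent of $T$. Tilting by the mean shows that $Y$ has such a representation too, in which $O$, given $T$, has density proportional to $e^{\langle NT\oplus0,O\rangle}$.

Take a singular value decomposition $NT=O_1\operatorname{diag}(D_i)O_2$. By Lemma 1,
$$\mathbb E[O\mid T]=\bar O\oplus0,\qquad\bar O=O_1\operatorname{diag}(u_i)O_2,\qquad\sum_i\frac{u_i}{D_i}\le\frac rm .$$
Let $C$ be the top $r\times r$ block of $V\big(\binom T0\big)$, which is a contraction. Then (3) gives $\mathbb E[\bar OT]=N$ and $\mathbb E[\bar OC]=cN$.

Factor $N^{-1}\bar OC=A_1A_2$, where
$$A_1=N^{-1}O_1\operatorname{diag}\big(\sqrt{u_iD_i}\big),\qquad A_2=\operatorname{diag}\big(\sqrt{u_i/D_i}\big)O_2C .$$
We have $\|A_2\|_F^2\le r/m$. Also
$$\|A_1\|_F^2=\operatorname{tr}\big(N^{-1}\bar O(NT)^\top N^{-\top}\big)=\operatorname{tr}(N^{-1}\bar OT),$$
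which has mean $r$. By Cauchy–Schwarz,
$$cr=\mathbb E\operatorname{tr}(A_1A_2)\le r/\sqrt m .$$
This contradicts the choice of $c$. $\square$

**Proof of Theorem 1(a).** Let $X$ have rows $x_i-\mu=\Sigma^{1/2}z_i+v_i$, where the $z_i$ are standard Gaussian, $v_i\sim\rho$, and all are independent. Put $S=\mathbb E|v_1|^2$. For $n=1$, formula (1) gives $R_{\rm fix}-R_0=S$.

For $n\ge2$, let $H$ be an $(n-1)\times n$ matrix with orthonormal rows orthogonal to the all-ones vector. The empirical covariance is $(HX)^\top HX/n$. We can write $HX=(Z+M)\Sigma^{1/2}$, where $Z$ is standard Gaussian, $M$ depends only on the $v_i$, and
$$\mathbb E\operatorname{tr}(M\Sigma M^\top)=\mathbb E\sum_i|v_i-\bar v|^2\le(n-1)S .$$
By (1),
$$L_{\rm aff}(\hat P')=\tfrac1n\|X\|_F^2+\operatorname{tr}\Sigma-\tfrac2{\sqrt n}\|(Z+M)\Sigma\|_* .$$
Apply Lemma 2 conditionally on $M$, with $m=n-1$:
$$R_{\rm fix}-R_0\ge S-\frac{(n-1)S}{\sqrt{n(n-1)}}=S\Big(1-\sqrt{1-\tfrac1n}\Big)\ge\frac S{2n}.\qquad\square$$

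### A.2 Fixed Corruption: The Unrestricted Denoiser

**Lemma 3.** *For all $P,P',n$, there are $X\sim P$ and a conditional expectation $b$ of $X$ with the following property. If $\beta$ is the law of $b$ and $V=\mathbb E|X-b|^2$, then*
$$R_{\rm fix}(P')\ge V+W_2^2(\beta,P'),\qquad R_0\le V+W_2^2(\beta,P).$$

*Proof.* Let $\mathbf Y=(Y_1,\dots,Y_n)$ be i.i.d. from $P'$. Given $\mathbf Y$, realize an optimal coupling of $\hat P'$ and $P$ as $(Y_I,X)$, with $I$ uniform on $\{1,\dots,n\}$ and $X\sim P$. Then $Y_I\sim P'$.

Define $b(y)=\mathbb E[X\mid Y_I=y]$ and $b=b(Y_I)$. Orthogonality gives the first inequality:
$$R_{\rm fix}(P')=\mathbb E|X-Y_I|^2=V+\mathbb E|b-Y_I|^2\ge V+W_2^2(\beta,P').$$

Let $\mathcal K$ be the kernel of an optimal coupling from $\beta$ to $P$. Given $(\mathbf Y,I,X)$, draw $X_i\sim\mathcal K(b(Y_i),\cdot)$ independently. Unconditionally, the $X_i$ are i.i.d. from $P$.

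Given $\mathbf Y$ and all the $X_i$, the index $I$ is still uniform and $X$ still has law $P$. Thus $(X_I,X)$ couples the empirical measure of the $X_i$ with $P$, and
$$R_0\le\mathbb E|X-X_I|^2=V+\mathbb E|b-X_I|^2=V+W_2^2(\beta,P).$$
The cross term vanishes because $\mathbb E[X_I\mid\mathbf Y,I,X]$ is a function of $Y_I$. $\square$

**Proof of Theorem 1(b).** Translate so that $P=\mathcal N(0,I)$, and let $Z\sim P$. By Lemma 3, it suffices to prove $W_2^2(\beta,P*\rho)\ge W_2^2(\beta,P)$.

Let $\psi$ be convex with $\nabla\psi(Z)\sim\beta$. It is finite everywhere because $P$ has full support. Since $b$ is a conditional expectation of a standard Gaussian, Jensen's inequality gives
$$\mathbb Ee^{\langle v,\nabla\psi(Z)\rangle}\le e^{|v|^2/2}\qquad(v\in\mathbb R^d).$$
Moreover, $\psi(z)$ lies between an affine function and $\psi(0)+\langle z,\nabla\psi(z)\rangle$. So $\psi(Z)$ and $\nabla\psi(Z)$ have all moments, and the expectations below are finite.

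Apply the entropy inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|P)+\log\int e^\phi dP$ with $\nu=\mathcal N(v,I)$:
$$\mathbb E\langle v,\nabla\psi(Z+v)\rangle\le\tfrac12|v|^2+\tfrac12|v|^2=|v|^2 .$$
Replace $v$ by $tv$, divide by $t$, and integrate over $t\in(0,1)$. We obtain
$$\mathbb E\psi(Z+v)-\mathbb E\psi(Z)\le\tfrac12|v|^2 .$$
Now use $\langle y,b\rangle\le\psi(y)+\psi^*(b)$, which is an equality on the optimal coupling of $P$ and $\beta$. With $v\sim\rho$ independent of $Z$,
$$W_2^2(\beta,P*\rho)-W_2^2(\beta,P)\ge\mathbb E|v|^2-2\,\mathbb E[\psi(Z+v)-\psi(Z)]\ge0.\qquad\square$$

**Proof of Theorem 2.** (a) The pair $(b,X)$ couples $\beta$ and $P$, so $W_2^2(\beta,P)\le V$. Lemma 3 gives $R_0\le2V\le2R_{\rm fix}(P')$.

(b) Let $P=(1-\eta)\delta_0+\frac\eta d\sum_j\delta_{e_j}$, and move every nonzero image to another label. Then $P'=\delta_0$ and $R_{\rm fix}=\eta$.

In any coupling of $\hat P$ and $P$, the product $\langle x,y\rangle$ vanishes unless $x=y=e_j$ for a sampled $e_j$. This event has mass at most $n\eta/d$. Both measures have expected second moment $\eta$, so $R_0\ge2\eta-2n\eta/d$.

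(c) Suppose $\hat P'$ has mass $p$ at zero and mean $\bar x$. The monotone coupling has cost $p+2(|\bar x|-p)_+$. We have $\sqrt n\,p\to q$ and $\sqrt n\,\bar x\Rightarrow g\sim\mathcal N(0,1)$, with bounded second moments. With $\varphi$ the normal density,
$$\sqrt n\,R_{\rm fix}\to q+2\,\mathbb E(|g|-q)_+=4\varphi(q),\qquad\sqrt n\,R_0\to2\,\mathbb E|g|=4\varphi(0).$$
The ratio is $e^{-q^2/2}$, which is below $0.8$ since $q>0.674$. $\square$

### A.3 Resampled Corruption: General Data

**Lemma 4.** *For any laws $\alpha,\beta$, there is a function $f$ with 2-Lipschitz gradient such that*
$$\int f\,d(\beta-\alpha)\ge\tfrac12W_2^2(\alpha,\beta)+\tfrac18\int|\nabla f|^2d\alpha,\qquad|\nabla f(0)|^2\le4\int|x|^2d(\alpha+\beta).$$
*If the gradient of a convex quadratic transports $\alpha$ to $\beta$, then $f$ can be taken to be quadratic.*

*Proof.* Let an optimal coupling be supported on $\{(x,y):y\in\partial u(x)\}$, with $u$ closed and convex. The Moreau envelope
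$$e(p)=\min_x\{u(x)+\tfrac12|p-x|^2\}$$
is convex with 1-Lipschitz gradient. It satisfies $\nabla e(x+y)=y$ whenever $y\in\partial u(x)$.

Put $f(z)=e(2z)-|z|^2$, which is quadratic if $u$ is. Its gradient is 2-Lipschitz. Both functions $g_\pm=|\cdot|^2\pm f$ are convex with 4-Lipschitz gradients. At the midpoint $z=(x+y)/2$ of a coupled pair,
$$\nabla f(z)=y-x,\qquad\nabla g_+(z)=2y,\qquad\nabla g_-(z)=2x .$$
Convexity of $g_+$ gives $f(y)-f(z)\ge|y-x|^2/4$. The standard lower bound for a convex function with 4-Lipschitz gradient gives
$$g_-(x)\ge g_-(z)+\langle\nabla g_-(z),x-z\rangle+\tfrac18|\nabla g_-(x)-\nabla g_-(z)|^2 .$$
This simplifies to $f(z)-f(x)\ge|y-x|^2/4+|\nabla f(x)|^2/8$. Add the two bounds and integrate over the coupling.

Finally, $|\nabla f(0)|\le|y-x|+|x+y|$. Squaring and integrating proves the second claim. $\square$

**Proof of Theorem 3.** Put $a=1-\eta$ and $\nu=a\hat P+\eta\hat Q$. Consider first the unrestricted denoiser.

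Apply Lemma 4 to $(P,\hat P)$ and normalize $f(0)=0$. Since $\mathbb E|\nabla f(0)|^2<\infty$, the function $h=f-\mathbb Ef$ is well defined, and all expectations below are finite. The gradient of $h$ is 4-Lipschitz. So for $0<\lambda<1/4$ and all $x,y$,
$$\lambda\big(h(y)-h(x)\big)\le\lambda\langle\nabla h(x),y-x\rangle+2\lambda|y-x|^2\le\tfrac12|y-x|^2+\frac{\lambda^2|\nabla h(x)|^2}{2(1-4\lambda)} .$$
Integrating over an optimal coupling of $P$ and $\nu$ gives
$$\tfrac12W_2^2(P,\nu)\ge\lambda\int h\,d(\nu-P)-\frac{\lambda^2}{2(1-4\lambda)}\int|\nabla h|^2dP .\tag{4}$$

The function $h$ is centered and independent of $\hat Q$, so $\mathbb E\int h\,d\hat Q=\mathbb E\int h\,dP=0$. Put $\mathcal E=\mathbb E\int|\nabla f|^2dP$. Since $\mathbb E\hat P=P$, Lemma 4 gives
$$\mathbb E\int h\,d(\nu-P)=a\,\mathbb E\int f\,d(\hat P-P)\ge a\big(\tfrac12R_0+\tfrac18\mathcal E\big).$$
Centering also gives $\mathbb E\int|\nabla h|^2dP\le\mathcal E$.

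Choose $\lambda=a/(4(1+a))$, so that $\lambda/(2(1-4\lambda))=a/8$. Taking expectations in (4), the terms in $\mathcal E$ cancel. This leaves $R_{\rm res}\ge\lambda aR_0$, as claimed.

For the affine denoiser, apply Lemma 4 to $(G(P),G(\hat P))$. The range of $\hat\Sigma$ lies in that of $\Sigma$, so the optimal map is the gradient of a convex quadratic. Thus $f$, $h$, $|\nabla f|^2$ and $|\nabla h|^2$ are polynomials of degree at most two. Their integrals are unchanged by $G$, and the same argument applies to a coupling of $G(P)$ and $G(\nu)$. $\square$

### A.4 Resampled Corruption: Gaussian Mixtures

**Proof of Theorem 4(a).** By convexity and independence, replacing $\hat Q$ by $Q=\mathbb E\hat Q$ does not increase the risk. The risk is invariant under orthogonal transformations of $Q$, so averaging $Q$ over them does not increase it either.

The measure $Q$ is a mixture of Gaussians with covariance $I$. Its average therefore has mean zero and covariance $(\tau/\eta)I$ for some $\tau\ge\eta$. By (1), its risk is $\Psi_\eta(\tau)$.

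Conversely, draw the other class means independently from $\mathcal N(0,(\tau/\eta-1)I)$. Give each class $n$ images and use symmetric flips. As the number of classes grows, the first two moments of $\hat Q$ converge to $0$ and $(\tau/\eta)I$, almost surely and in $L^1$. The loss (1) is continuous in these moments and at most $d+\int|x|^2d\nu$. So the risk, averaged over the means, tends to $\Psi_\eta(\tau)$. Some deterministic choice of means does at least as well as the average. $\square$

**Proof of Theorem 4(b).** Let $y^2$ be a uniformly chosen eigenvalue of $\hat\Sigma$, with $y\ge0$, and put $s=\mathbb Ey$. Since $\mathbb Ey^2=1-1/n$,
$$R_0/d=2(1-s)\ge1/n .$$
Put $a=1-\eta$ and $t=\tau+a\eta/n$. The mean $\hat\mu$ is independent of $\hat\Sigma$, and $\mathbb E\hat\mu\hat\mu^\top=I/n$. Concavity gives
$$\Psi_\eta(\tau)/d\ge1+a+t-\eta/n-2\,\mathbb E\sqrt{ay^2+t}.$$

The function $\theta(y)=(\sqrt{ay^2+t}-\sqrt t)/y$ is increasing and concave. Indeed, after rescaling to $a=t=1$, its derivative is $1/(1+y^2+\sqrt{1+y^2})$. Jensen's inequality under the weight $y/s$ gives $\mathbb E[y\theta(y)]\le s\,\theta(1/s)$. Hence
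$$2\,\mathbb E\sqrt{ay^2+t}\le2(1-s^2)\sqrt t+2s\sqrt{a+s^2t}\le2(1-s^2)\sqrt t+s(1+a+s^2t).$$
This also holds when $s=0$. Substituting and minimizing over $\sqrt t$,
$$\begin{aligned}\frac{\Psi_\eta(\tau)}d+\frac\eta n&\ge(1+a)(1-s)+(1-s^3)t-2(1-s^2)\sqrt t\\&\ge(1-s)\Big(1+a-\frac{(1+s)^2}{1+s+s^2}\Big)\ge(1-s)\Big(\frac23-\eta\Big).\end{aligned}$$
Now use $1-s=R_0/(2d)$ and $1/n\le R_0/d$. $\square$

**Proof of Theorem 4(c).** For $d=4n$, the Marchenko–Pastur theorem [19] gives the limiting spectrum $\frac34\delta_0+\frac14\operatorname{Law}(x)$ for $\hat\Sigma$. Here $x\in[1,9]$, and its mean, variance and third central moment all equal 4. The expected square roots below converge, because the mean eigenvalue is at most 1.

The cubic Taylor polynomial of $\sqrt x$ at 4 is an upper bound. Hence $\mathbb E\sqrt x\le2(1-\frac1{32}+\frac1{256})$, and
$$\lim_nR_0/d=2-\tfrac12\mathbb E\sqrt x>1.027 .$$
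Take $\tau=0.7$, and use the identity
$$\sqrt w=\sqrt{w_0}+\frac{w-w_0}{2\sqrt{w_0}}-\frac{(w-w_0)^2}{2\sqrt{w_0}(\sqrt w+\sqrt{w_0})^2}.$$
With $w=x+0.7\ge1.7$ and $w_0=4.7$, it gives
$$\mathbb E\sqrt{x+0.7}\ge\sqrt{4.7}-\frac2{\sqrt{4.7}\,(\sqrt{1.7}+\sqrt{4.7})^2}>2.091 .$$

The matrix in $\Psi_\eta(\tau)$ dominates $(1-\eta)(\hat\Sigma+\tau I)$. Therefore, uniformly in $n$,
$$\Psi_\eta(0.7)/d\le2.7-\tfrac2d\,\mathbb E\operatorname{tr}(\hat\Sigma+0.7I)^{1/2}+O(\eta).$$
The first two terms converge to at most $2.7-1.5\sqrt{0.7}-2.091/2<0.4$. Finally, $0.4/1.027<0.39$. $\square$

**Proof of Theorem 4(d).** The training measure $\nu$ has deterministic weights, and $\mathbb E\int|x-\mu|^2d\nu=d+2\eta\Delta^2$.

The quantity $\operatorname{tr}\operatorname{Cov}(\nu)^{1/2}$ is the nuclear norm of the centered, weighted data matrix, so it is convex in the images. Replacing every image by its class mean therefore does not increase its expectation.

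After this replacement, the covariance dominates $\eta$ times the covariance of the other $d-1$ means. The latter has eigenvalue $\Delta^2/(d-1)$ with multiplicity $d-2$. By (1),
$$R_{\rm res}\le2d+2\eta\Delta^2-2(d-2)\sqrt{\frac{\eta\Delta^2}{d-1}}=\tfrac32(d+1).$$
Since $\hat\Sigma$ has rank at most $n$, we have $\mathbb E\operatorname{tr}\hat\Sigma^{1/2}\le\sqrt{nd}$. This gives the bound on $R_0$. $\square$

### A.5 Embedding Perturbation

**Proof of Proposition 5.** (a) Write $x_t=r_tx+\sigma_t\epsilon$ and $b=Vc$. The training loss at time $t$ is
$$\frac1n\sum_i|r_tWx_i+b|^2+\gamma^2\|V\|_F^2+\|\sigma_tW-I\|_F^2 .$$
For given $b$, the minimum of $\|V\|_F^2$ is $|b|^2$. The optimal $b$ is then $-(1-\kappa)r_tW\hat\mu$. The remaining loss is
$$r_t^2\operatorname{tr}(W\Sigma'W^\top)+\|\sigma_tW-I\|_F^2,\qquad\Sigma'=\hat\Sigma+\kappa\hat\mu\hat\mu^\top .$$
Thus $W=\sigma_t(\sigma_t^2I+r_t^2\Sigma')^{-1}$. The map $Wx_t+b$ is the exact denoiser of $\mathcal N((1-\kappa)\hat\mu,\Sigma')$.

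(b) The gain from the mean is at most $\mathbb E|\hat\mu-\mu|^2=d/n$. Let $\lambda_i$ and $\lambda_i'$ be the ordered eigenvalues of $\hat\Sigma$ and $\Sigma'$. By interlacing, the intervals $(\lambda_i,\lambda_i')$ are disjoint. The gain from the covariance is therefore
$$\sum_i\int_{\lambda_i}^{\lambda_i'}(x^{-1/2}-1)\,dx\le\big(1-\sqrt{\lambda_{\min}}\big)_+^2 .\tag{5}$$
If $d\ge n$, this is at most $d/n$.

Otherwise, $\sqrt{n\lambda_{\min}}$ is the least singular value of an $(n-1)\times d$ standard Gaussian matrix. Its mean is at least $\sqrt{n-1}-\sqrt d$ [20, Theorem 5.32] and at most $\sqrt n$. Its variance is at most 1, by the Gaussian Poincaré inequality. So (5) has mean at most $((1+\sqrt d)^2+1)/n\le5d/n$.

For $\mu=0$ and $\kappa=1/2$, the expected gain from the mean is $3d/(4n)$. The left side of (5) is at least $-\kappa|\hat\mu|^2$, whose mean is $-d/(2n)$. The total gain is at least $d/(4n)$.

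(c) The entropy gain is
$$\tfrac12\log\big(1+\kappa\hat\mu^\top\hat\Sigma^{-1}\hat\mu\big)\le\tfrac12\gamma^2\hat\mu^\top\hat\Sigma^{-1}\hat\mu .$$
The variables $\hat\mu$ and $\hat\Sigma$ are independent. For $n\ge2d+4$, we have $\mathbb E\hat\Sigma^{-1}=\frac n{n-d-2}I\preceq2I$ and $\mathbb E|\hat\mu|^2\le|\mu|^2+\frac12$. Taking expectations completes the proof. $\square$
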